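# Class-size Independent Coverage Bounds for Multi-Category Probability Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a learned conditional distribution can match the likelihood of a competing model on almost every test example, when each input has a finite but unbounded number of candidate outputs. Suppose that the pairwise differences of a class of scores have fat-shattering dimension at most $d$ at one gap $\gamma$. From $n\ge d$ independent samples of an arbitrary distribution, we construct an estimator whose log-loss is within $\gamma+2\ln(n/d)$ of that of any fixed softmax model in the class, except with probability $O(d/n)$. The bound does not depend on the number of classes or the range of the scores, and its rate is optimal in the worst case. If the data follow a model in the class, any tolerance above $\gamma$ can be attained, with logarithmic factors in the rate. In general no tolerance below $\gamma$ can. The estimators are not computationally efficient.

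## 1 Introduction

In parsing, translation and search, an input $x\in\mathcal X$ comes with a very large set $\mathbf{GEN}(x)$ of candidate outputs. A score function $f(x,c)$ defines the conditional distribution

$$p_f(c|x)=\frac{e^{f(x,c)}}{\sum_{b\in\mathbf{GEN}(x)}e^{f(x,b)}}.\tag{1}$$

We are given a class $\mathcal F$ of scores and a sample $S$ of $n$ independent pairs from an unknown distribution $D$, under which $Y\in\mathbf{GEN}(X)$. Each candidate set is finite, but their sizes need not be bounded. We take $\mathcal X$ countable to avoid questions of measurability. We say that $D$ *follows* $p_f$ if $p_f$ is its conditional distribution of $Y$ given $X$.

Zhang [16] studied linear scores $\mathbf w\cdot\mathbf f_{x,c}$ in a Hilbert space, with $M=\sup_{x,b,c}\|\mathbf f_{x,b}-\mathbf f_{x,c}\|$. He proved two bounds that are free of the class size. On separable data, the multi-category support vector machine has error $O(\|\mathbf w\|^2M^2/n)$, where $\mathbf w$ has margin one. On arbitrary data, suitably regularized maximum entropy has mean log-loss within $O(\|\mathbf w\|M/\sqrt n)$ of that of $\mathbf w$.

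The first bound counts each bad example once and has a fast rate, but it needs separability. The second needs no assumption on $D$. However, it is slower, and it allows large losses on some examples to be offset by gains on others. Both rely on Hilbert space geometry.

We look for one guarantee with the advantages of both, for an arbitrary class of scores. For a conditional distribution $q$ and a level $N\ge1$, define the *coverage error*

$$\ell_D^N(q,f)=\Pr_{(X,Y)\sim D}\big[\,p_f(Y|X)>N\,q(Y|X)\,\big].\tag{2}$$

This is the fraction of examples on which the log-loss of $q$ exceeds that of $p_f$ by more than $\ln N$. Comparisons of this kind appear in Cover's competitive analysis of codes [7]. When $D$ follows $p_f$, (2) is the coverage profile of Chen et al. [4]. They show that it governs the success of sampling many outputs from $q$ and keeping the best one.

We measure the capacity of $\mathcal F$ by comparing only two candidates at a time. Triples $(x_i,b_i,c_i)$, $i=1,\dots,k$, with $b_i,c_i\in\mathbf{GEN}(x_i)$, are *shattered with gap* $\gamma>0$ if there are numbers $t_i$ such that, for every $A\subset\{1,\dots,k\}$, some $f\in\mathcal F$ satisfies

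$$f(x_i,b_i)-f(x_i,c_i)\ \begin{cases}\ge t_i+\gamma,& i\in A,\\ \le t_i,& i\notin A.\end{cases}\tag{3}$$

Let $d_\gamma(\mathcal F)$ be the largest such $k$. It is the fat-shattering dimension [13] of the score differences, and it is at most their pseudo-dimension. For ReLU networks with $W$ unrestricted weights and $L$ layers it is therefore $O(WL\ln W)$ by [2]. For linear scores with $\|\mathbf w\|\le B$, averaging (3) over random signs gives $k\gamma/2\le BM\sqrt k$, so

$$d_\gamma\le 4B^2M^2/\gamma^2.\tag{4}$$

Any class of positive conditional distributions has the form (1), with $f=\ln p$.

Section 2 treats arbitrary data, and Section 3 treats data that follow a model in the class. Our concern is sample size, and we make no claim of computational efficiency. Throughout, $C$ denotes a universal constant whose value may change.

## 2 Coverage for Arbitrary Data

The estimator is a probabilistic version of the one-inclusion method [12]. Fix inputs $x_1,\dots,x_{n+1}$. A *leave-one-out rule* $q$ specifies, for each $i$ and each labeling $y_{-i}$ of the other inputs, a distribution $q_i(\cdot|y_{-i})$ on $\mathbf{GEN}(x_i)$. These rules form a compact convex set. With the hinge function $h(z)=\max(1-z,0)$, put

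$$\Phi_N(q;f,y)=\sum_{i=1}^{n+1}h\left(\frac{N\,q_i(y_i|y_{-i})}{p_f(y_i|x_i)}\right),$$

and solve the convex problem

$$\min_q\ \sup_{f\in\mathcal F}\ \max_y\ \Phi_{N/2}(q;f,y).\tag{5}$$

To predict at $x$, insert $x$ among the training inputs at position $i$, and apply the $i$-th component of the solution to the training labels. Let $\hat q_S(\cdot|x)$ be the average over the $n+1$ positions.

The following theorem is our main result. Its proof is in Appendices A–C.

**Theorem 2.1** *Suppose $d_\gamma(\mathcal F)\le d$ for an integer $1\le d\le n$. For every distribution $D$, every $f\in\mathcal F$ and every $\kappa\ge2$, the estimator based on (5) satisfies*

$$\mathbf E_S\,\ell_D^N(\hat q_S,f)\le C\left[\frac dn+\frac1{\ln\kappa}\left(\frac dn\ln\frac{en}d+\frac{\kappa e^\gamma}N\right)\right].$$

*In particular, taking $\kappa=en/d$,*

$$\mathbf E_S\,\ell_D^N(\hat q_S,f)\le \frac{Cd}{n}\qquad\text{whenever }\ \ln N\ge\gamma+2\ln(n/d).\tag{6}$$

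The bound has no approximation term, although no model in the class need fit the data. Different models may be good on different parts of the data, and the same estimator competes with each fixed one. Only the gap $\gamma$ enters the assumption, so the dimension may be infinite at smaller gaps.

If $P$ is the true conditional distribution, then under the condition in (6), for every $A\ge1$,

$$\Pr\big[P(Y|X)>AN\hat q_S(Y|X)\big]\le\inf_{f\in\mathcal F}\Pr\big[P(Y|X)>A\,p_f(Y|X)\big]+\frac{Cd}n .$$

The estimator also learns a small candidate set. The list $\{c:\hat q_S(c|x)\ge1/(2N)\}$ has at most $2N$ elements. For fixed $f$, the probability that it omits a true label to which $p_f$ gives probability at least $1/2$ is at most $Cd/n$.

Mixing estimators changes coverage only by the mixing weights. For kernel methods this gives a bound with no tuning parameter.

**Corollary 2.1** *Consider linear scores in a Hilbert space with $0<M<\infty$, and let $n\ge2$. There is one estimator such that, for every $D$, every $\mathbf w$ and every $t\ge10\ln n$,*

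$$\Pr_{S,(X,Y)}\left[\ln\frac{p_{\mathbf w}(Y|X)}{\hat q_S(Y|X)}>t\right]\le\frac{C\|\mathbf w\|^2M^2}{t^2\,n}.$$

*Proof.* For $\gamma\in\{1,2,4,\dots\}$ and integers $j\ge0$ with $4^{j+1}\le n$, apply (6) to the ball $\|\mathbf w\|M\le2^j\gamma$ with $N=e^\gamma n^2$. By (4) we may take $d=4^{j+1}$. Mix these estimators with weights $1/(4\gamma n)$, and give the remaining weight, at least $1/2$, to the uniform distribution.

Given $t$, choose $\gamma\in(t/8,t/4]$. Then $4\gamma n\cdot e^\gamma n^2\le e^t$. If $\|\mathbf w\|M\le\gamma$, the uniform component gives $p_{\mathbf w}\le2e^\gamma\hat q_S$ everywhere, and the probability is zero. Otherwise the least $j$ with $\|\mathbf w\|M\le2^j\gamma$ satisfies $4^{j+1}\le1024\|\mathbf w\|^2M^2/t^2$. The claim follows from (6) if $4^{j+1}\le n$, and is trivial if not. $\square$

By comparison, Theorem 3.1 of [16] gives a tail of order $\|\mathbf w\|M/(t\sqrt n)$ when $D$ follows $p_{\mathbf w}$. In its range of $t$, Corollary 2.1 squares this bound and removes the assumption on $D$.

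The closest earlier work is [4]. It identifies $\ln N$ as the relevant scale, and obtains fast coverage rates from sup-norm covering numbers of the log-likelihoods. Those numbers can be infinite for kernel classes and for unbounded weights. Its dimension-free bounds, for autoregressive linear models, contain a variance term of order $n^{-1/2}$. The log-loss rates of [3] assume a correct model, and depend on the size of the output space. For deterministic classifiers, Cohen et al. [6] learn a short list that contains the label whenever the best classifier is correct, with failure probability equal to a dimension over $n$, up to logarithms. To our knowledge, (6) is the first coverage bound in terms of a single-scale dimension.

No method that returns one weight vector, including regularized maximum entropy, can satisfy (6). Take one input whose candidates have scalar features $+1$, $-1$ and $K$ zeros, and let $Y$ be uniform on the first two. Here $d_\gamma\le1$. Every weight gives one of these two labels probability at most $1/K$, while one of the weights $\pm\ln K$ gives it at least $1/3$. If $K>3N$, the expected coverage error against one of these two competitors is at least $1/4$.

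The next result, proved in Appendix E, shows that the main terms are needed.

**Theorem 2.2** *Let $n\ge2$, $N\ge1$ and $K=\lceil4N\rceil$.*

*(a) For each integer $1\le d\le n$ there is a class of linear scores with $\|\mathbf w\|^2M^2=2d\ln^2K$, whose differences have pseudo-dimension at most $d$, with the following property. Every estimator has $\mathbf E_S\ell_D^N(\hat q_S,f)\ge d/(16n)$ for some $f$ in the class and some $D$ that follows $p_f$.*

*(b) There are a class whose differences have pseudo-dimension at most one, and a distribution $D$, such that every estimator has $\mathbf E_S\ell_D^N(\hat q_S,f)\ge1/(10N)$ for some $f$ in the class.*

By (a), the rates in (6) and Corollary 2.1 are optimal in the worst case, up to constants. By (b), on arbitrary data the error need not vanish unless $N$ grows with $n$. We next remove this restriction for correctly specified models.

## 3 The Exact Coverage Threshold for Correct Models

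Use half of the sample to obtain a preliminary estimate from Theorem 2.1. On the other half, solve a version of (5) in which the maximum over $y$ is replaced by the expectation under $p_f$. Appendix D gives the exact formulation and proves the following bound.

**Theorem 3.1** *Suppose $d_\gamma(\mathcal F)\le d$ for an integer $d\ge1$, and let $n\ge2$. Let $N=e^{\gamma+s}$ with $s>0$, and put $\eta=\min(s,1)$. There is an estimator such that, whenever $D$ follows $p_f$ for some $f\in\mathcal F$,*

$$\mathbf E_S\,\ell_D^N(\hat q_S,f)\le\frac{Cd}{\eta n}\left[1+\frac{(\gamma+\ln(n/\eta))^2}{s}\right].$$

*If the score differences have pseudo-dimension at most $d$, the exponent $2$ can be replaced by $1$.*

Thus a finite dimension at gap $\gamma$ gives coverage at every fixed level above $e^\gamma$, at rate $O(\ln^2n/n)$. The level cannot be lowered in general, and at least one logarithm is necessary. The proof is in Appendix E.

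**Theorem 3.2** *In each case below, the lower bound holds for every estimator, for some $f$ in the class and some $D$ that follows $p_f$.*

*(a) If $1\le N<e^\gamma$, there are a class with $d_\gamma<\infty$ and a number $\epsilon>0$ such that $\mathbf E_S\ell_D^N(\hat q_S,f)\ge\epsilon$ at every sample size. Here $f$ and $D$ may depend on the sample size.*

*(b) For $N\ge1$ and $n\ge2$, there is a class whose differences have pseudo-dimension at most two, for which*

$$\mathbf E_S\,\ell_D^N(\hat q_S,f)\ge\frac{\ln n}{100\,n\ln(8N)}.$$

For a fixed pseudo-dimension $d\ge2$ and any $N\ge2$, these results determine the worst-case minimax rate for correct models:

$$\frac1n\left(1+\frac{\ln n}{\ln N}\right).$$

The upper bound is Theorem 3.1 with $\gamma=\frac12\ln2$. The lower bound combines Theorems 2.2(a) and 3.2(b). In particular, a level polynomial in $n$, as in (6), is necessary for the rate $1/n$ even when the model is correct.

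## 4 Conclusion

One dimension, defined by pairwise comparisons at a single gap, suffices to match the likelihood of any fixed model on all but an $O(d/n)$ fraction of examples, within $\gamma+2\ln(n/d)$. This holds for arbitrary data and any number of classes. For correct models, the worst-case threshold for the tolerance is exactly $\gamma$.

Our lower bounds concern the worst class of a given dimension. A particular class can be easier: with two candidates, the uniform distribution already has zero error at level two. We do not know whether the second logarithm in Theorem 3.1 is needed, or whether Corollary 2.1 can be attained efficiently.

## A A General Approximation Bound

A *query* is a quadruple $z=(x,b,c,t)$. A score $f$ answers $1$ if $f(x,b)-f(x,c)\ge t+\gamma$, answers $0$ if this difference is at most $t$, and otherwise gives no answer. A binary function $\phi$ *contradicts* $f$ at $z$ if $f$ answers $z$ and its answer differs from $\phi(z)$.

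The answers form a partial concept class of VC dimension $d_\gamma(\mathcal F)\le d$. We use the one-inclusion theorem [12], in its form for partial classes [1]. It gives a map from $m$ labeled queries to binary functions with the following property. If the queries are drawn independently from a distribution on which $f$ always answers, and are labeled by $f$, then the expected error under that distribution is at most $d/(m+1)$.

The next lemma is a variant of the boosting and compression arguments in [1, 9].

**Lemma A.1** *Let $\lambda$ be a finitely supported distribution on queries, and let $0<\delta\le1/2$. There is a distribution $\Pi$ on binary functions on its support such that, for every $f\in\mathcal F$,*

$$\Pi\{\phi:\lambda(\phi\text{ contradicts }f)\le\delta\}\ge\exp\big(-Cd\ln^2(1/\delta)\big).$$

*If the differences have pseudo-dimension at most $d$, then $\ln^2$ can be replaced by $\ln$.*

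*Proof.* Put $m=8d$ and $k=\lceil7\ln(1/\delta)\rceil$. Generate $k$ independent one-inclusion predictors, each from $m$ queries drawn from $\lambda$ and labeled by fair coins. On unrealizable samples the predictor is arbitrary. Let $\Pi$ be the law of their majority vote.

Fix $f$, and let $U$ be the set of queries that it answers. We may assume $\lambda(U)>\delta$. Let $e_j(z)$ count the errors at $z\in U$ of the first $j$ predictors, and let $\lambda_j$ be the distribution on $U$ proportional to $3^{e_j}\lambda$. Then $\lambda_j\le3^k\lambda/\delta$.

A correctly labeled sample from $\lambda_j$ gives $\lambda_j$-error at most $1/4$ with probability at least $1/2$. Hence, conditionally on the first $j$ predictors, the next one has this property with probability at least

$$\tfrac12\big(\delta/(2\cdot3^k)\big)^m.$$

All $k$ steps therefore succeed with probability at least $\exp(-Cd\ln^2(1/\delta))$. In that event $\sum_{z\in U}3^{e_k(z)}\lambda(z)\le(3/2)^k$. A wrong majority needs $e_k\ge k/2$, so such queries have mass at most $(\sqrt3/2)^k\le\delta$.

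For the last assertion, the functions $z\mapsto\mathbf 1[f(x,b)-f(x,c)>t]$ have VC dimension at most $d$. They have an $L_1(\lambda)$ cover of radius $\delta$ and size at most $(C/\delta)^d$ by [11]. Take $\Pi$ uniform on this cover. $\square$

## B A Weak Leave-one-out Bound

We first cover a constant fraction of the examples using $O(d)$ of them. The construction uses maximal lotteries [8] and a fixed point in the spirit of stable lotteries [5]. The comparison of retained and omitted examples follows the analysis of bagging in [10]; see also [14].

**Lemma B.1** *Let $\mathcal F$ be finite with $d_\gamma(\mathcal F)\le d$. Put $m=C_0d$, where $C_0$ is a sufficiently large universal integer, and $N_0=3000e^\gamma$. To each indexed set $T$ of $m$ labeled examples one can assign a conditional distribution $Q_T$ with the following property. For every indexed set $U$ of $m+1$ examples and every $f\in\mathcal F$, at least $(m+1)/20$ indices $i\in U$ satisfy*

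$$p_f(y_i|x_i)\le N_0\,Q_{U\setminus i}(y_i|x_i).\tag{7}$$

*Proof.* For a set $J$ of examples, consider the zero-sum game on $\mathcal F\times\mathcal F$ with payoff $\sum_{i\in J}\operatorname{sign}(p_g(y_i|x_i)-p_f(y_i|x_i))$. It is antisymmetric, so its value is zero. An optimal strategy $\nu_J$ satisfies, for every $f$,

$$\mathbf E_{g\sim\nu_J}\#\{i\in J:p_g(y_i|x_i)\ge p_f(y_i|x_i)\}\ge|J|/2.\tag{8}$$

To define $Q_T(\cdot|x)$, draw a uniformly random subset $J\subset T$ and then $g\sim\nu_J$. For a positive distribution $Q$ on $\mathbf{GEN}(x)$, put $r(c)=p_g(c|x)/Q(c)$ and

$$W_Q(y)=\mathbf E_g\,\mathbf E_{b,c\sim Q}\frac{r(y)}{r(y)+r(b)+r(c)},$$

where $b,c,g$ are independent. By symmetry, $\sum_yQ(y)W_Q(y)=1/3$. Let $u$ be uniform on $\mathbf{GEN}(x)$. The continuous map

$$Q\mapsto\tfrac{20}7\,Q\,W_Q+\tfrac1{21}u$$

sends the set of distributions with $Q\ge u/21$ into itself. By Brouwer's theorem it has a fixed point, which we take as $Q_T(\cdot|x)$. At a fixed point $W_Q\le7/20$. Thus, for every $y$,

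$$\Pr\big[r(y)>30\max(r(b),r(c))\big]\le\tfrac7{20}\cdot\tfrac{16}{15}<\tfrac38.\tag{9}$$

Now fix $U$ and $f$, let $k=m+1$, and suppose that fewer than $k/20$ indices satisfy (7). Write $Q_i=Q_{U\setminus i}(\cdot|x_i)$. Draw a uniformly random $J\subset U$ and $g\sim\nu_J$. Independently draw $b_i,c_i\sim Q_i$, and put $r_i=p_g(\cdot|x_i)/Q_i$. Form the query

$$z_i=\left(x_i,\ y_i,\ b_i,\ \ln\frac{30\,Q_i(y_i)}{Q_i(b_i)}\right),$$

and the query $z_i'$ with $c_i$ in place of $b_i$. Say that $g$ *accepts* $i$ if it answers $1$ to both, and *rejects* $i$ if it answers $0$ to at least one. Let $A$ be the number of accepted indices in $J$ plus the number of rejected indices outside $J$.

Given $i\notin J$, the law of $g$ is the one used to define $Q_i$. By (9), $g$ then rejects $i$ with probability at least $5/8$.

On the other hand, $g$ accepts $i$ if (7) fails, $p_g(y_i|x_i)\ge p_f(y_i|x_i)$, and $r_i(b_i),r_i(c_i)\le100$. Since $r_i$ has mean one under $Q_i$, the last condition fails with probability at most $1/50$, given $J$ and $g$. Using (8),

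$$\mathbf EA\ge\left(\tfrac14-\tfrac1{40}-\tfrac1{100}\right)k+\tfrac5{16}k\ge0.52k.\tag{10}$$

For an upper bound, condition on all $b_i,c_i$. Apply Lemma A.1 to the uniform distribution on the $2k$ queries, counted with multiplicity, with $\delta=1/200$. The resulting $\Pi$ does not depend on $J$. Define

$$A_\phi=\#\{i:\phi(z_i)\phi(z_i')=\mathbf 1[i\in J]\}.$$

For each $(J,g)$, a set of functions $\phi$ of $\Pi$-measure at least $e^{-Cd}$ has $A_\phi\ge A-k/100$. For fixed $\phi$, the variable $A_\phi$ is binomial with parameters $k$ and $1/2$. Therefore, for $\theta>0$,

$$e^{-Cd}\,\mathbf Ee^{\theta(A-0.51k)}\le\mathbf E\,\mathbf E_{\phi\sim\Pi}e^{\theta(A_\phi-k/2)}\le e^{\theta^2k/8}.$$

Remove the conditioning, and apply Jensen's inequality and (10) with $\theta=1/25$. This gives $k\le5000Cd$, a contradiction when $C_0$ is large. $\square$

## C Proof of Theorem 2.1

We use the following case of the variational inequality for relative entropy. For distributions $P,P'$, an event $E$ and $\kappa>1$,

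$$P(E)\ln\kappa\le\mathrm{KL}(P\|P')+\ln\big(1+\kappa P'(E)\big).\tag{11}$$

Fix $k=n+1$ inputs, and take $m$ and $N_0$ from Lemma B.1. If $m\ge k$ the theorem is trivial. Otherwise we prove, for every $N>0$,

$$\min_q\sup_{f,y}\Phi_N(q;f,y)\le2m+\frac{40}{\ln\kappa}\left(m\ln\frac{ek}m+\frac{40k\kappa N_0}N\right).\tag{12}$$

Each $\Phi_N(\cdot;f,y)$ is continuous on a compact set. By the finite intersection property, it suffices to treat finite $\mathcal F$. By convexity and the minimax theorem, it then suffices to bound $\min_q\mathbf E\Phi_N$ under an arbitrary joint distribution of $(f,y)$.

**The poorly covered indices.** For a rule $q$, write $\tau_i(q)=Nq_i(y_i|y_{-i})/p_f(y_i|x_i)$. Choose $q$ to minimize $\mathbf E\sum_ih(\tau_i(q))^2$. Given $(f,y)$, form a random set $B$ by including each $i$ independently with probability $h(\tau_i(q))$. Then $\mathbf E|B|=\mathbf E\Phi_N(q;f,y)$. The first-order optimality condition gives, for every rule $q'$,

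$$\mathbf E\sum_{i\in B}\tau_i(q')\le\mathbf E\sum_{i\in B}\tau_i(q)\le\mathbf E|B|.\tag{13}$$

The last step holds because $\tau_i(q)<1$ on $B$.

**Prediction with a hint.** Order the indices uniformly at random, independently of $(f,y,B)$. If $|B|>m$, let $T$ be the set of the first $m$ elements of $B$. Otherwise let $T=\emptyset$. Put $G_i=Q_T(\cdot|x_i)$ if $T$ is nonempty and all its elements precede $i$, and let $G_i$ be uniform otherwise. Given the order, $G_i$ depends only on the index set $T$ and the preceding labels $y_{<i}$.

Condition on $(f,y,B)$, and let $m<j\le|B|$. The set $T$ together with the $j$-th element of $B$ is a random set of size $m+1$, in which the held-out element is uniform. Lemma B.1 therefore gives

$$\mathbf E\,\#\{i\in B:p_f(y_i|x_i)\le N_0G_i(y_i)\}\ge\frac{\mathbf E|B|-m}{20}.\tag{14}$$

**Removing the hint.** Condition on the order, and define $q_i'=\mathbf E[G_i\mid y_{<i}]$. This is a leave-one-out rule. Let $N_1=N/(40N_0)$, and let $E_i$ be the event $G_i(y_i)>N_1q_i'(y_i)$.

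If $T$ were redrawn from its law given $y_{<i}$, independently of $y_i$, then $E_i$ would have probability at most $1/N_1$ by Markov's inequality. The relative entropy of the true law from this modified law is the conditional mutual information $I(T;y_i|y_{<i})$. Hence (11) gives

$$\Pr(E_i)\ln\kappa\le I(T;y_i|y_{<i})+\kappa/N_1.$$

The information terms sum to at most the entropy of $T$, which takes at most $(ek/m)^m$ values. Thus

$$\sum_i\Pr(E_i)\le\frac{m\ln(ek/m)+k\kappa/N_1}{\ln\kappa}.\tag{15}$$

An index counted in (14) for which $E_i$ does not occur has $\tau_i(q')\ge40$. Inequality (13) holds for each order, so the expected number of such indices is at most $\mathbf E|B|/40$. Consequently

$$\frac{\mathbf E|B|-m}{20}\le\frac{\mathbf E|B|}{40}+\sum_i\Pr(E_i).$$

Together with (15), this proves (12).

**Expected error.** Inserting an independent test pair at any fixed position of $S$ gives a sample from $D^{n+1}$. By convexity of $h$, the expectation of $h\big(N\hat q_S(Y|X)/(2p_f(Y|X))\big)$ is at most $1/(n+1)$ times the bound (12) at level $N/2$. This hinge exceeds $1/2$ on the event in (2), and the theorem follows. $\square$

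## D Proof of Theorem 3.1

The bound is trivial if $n<2d$. Otherwise apply (6) to the first $\lfloor n/2\rfloor$ examples at level $e^\gamma n^2$, and average the result with the uniform distribution. Call this positive estimate $q^0$, and put

$$R=2e^\gamma n^2,\qquad r_f=p_f/q^0,\qquad u_f(x)=\sum_{c:\,r_f(c|x)>R}p_f(c|x).$$

For the true score, $\mathbf E\,u_f(X)\le Cd/n$. Condition on $q^0$.

Let $k=\lceil n/2\rceil+1$, $\gamma'=\gamma+\eta/4$ and $N'=e^{\gamma'+s/2}$. We claim that for any $k$ inputs,

$$\min_q\sup_{f\in\mathcal F}\left[\mathbf E_{y\sim p_f}\Phi_{N'}(q;f,y)-2\sum_{i=1}^ku_f(x_i)\right]\le C+\frac{Cd(\gamma+\ln(n/\eta))^2}s,\tag{16}$$

where the labels are independent given $f$. The estimator applies a minimizer of (16) to the remaining examples, averaging over insertion positions as in Section 2. On the event in (2), the hinge at level $N'$ is at least $1-e^{-\eta/4}\ge\eta/5$. So (16) implies the theorem by the last step of Appendix C.

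As before, it suffices to bound the left side of (16) on average over a finitely supported prior on $f$.

**A summary of the score.** Let $\rho=\ln(Rn^2)$, and let $\mathcal G$ be the set of multiples of $\eta/4$ in $[-\rho-\gamma-1,\rho+1]$. Draw $b,c$ independently from $q^0(\cdot|x_i)$, and $t$ uniformly from $\mathcal G$. Let $\lambda_i$ be the law of the query

$$\left(x_i,\ b,\ c,\ t+\ln\frac{q^0(b|x_i)}{q^0(c|x_i)}\right).$$

We suppress $x_i$ and write $\Delta_f=\ln(r_f(b)/r_f(c))$. Then $f$ answers $1$ if $\Delta_f\ge t+\gamma$, and $0$ if $\Delta_f\le t$.

Apply Lemma A.1 to $k^{-1}\sum_i\lambda_i$ with $\delta=1/(nR^2|\mathcal G|)$. Put $\delta_i(f,\phi)=\lambda_i(\phi\text{ contradicts }f)$. Given $f$, and independently of the labels, draw $\phi$ from $\Pi$ conditioned on $\sum_i\delta_i(f,\phi)\le k\delta$. Then

$$I(\phi;y)\le I(\phi;f)\le\mathbf E\,\mathrm{KL}\big(\mathrm{law}(\phi|f)\,\|\,\Pi\big)\le Cd(\gamma+\ln(n/\eta))^2.\tag{17}$$

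Under the pseudo-dimension assumption, (17) holds without the square.

**Two scores with the same summary.** Fix $f,g,\phi$ and $i$. Call $(b,c)$ *bad* if $\Delta_f>\Delta_g+\gamma'$. If $(b,c)$ is not bad, then $p_g(c)\le e^{\gamma'}p_g(b)p_f(c)/p_f(b)$. Summing over these $c$ gives

$$h\big(e^{\gamma'}p_g(b)/p_f(b)\big)\le p_g\{c:(b,c)\text{ is bad}\}.\tag{18}$$

Draw $b\sim p_f$ and $c\sim p_g$ independently. Outside an event of probability at most $u_f(x_i)+u_g(x_i)$, we have $r_f(b)\le R$ and $r_g(c)\le R$. Intersected with this region, each of the four events

$$r_f(b)<1/n,\qquad r_g(c)<1/n,\qquad r_f(c)>Rn,\qquad r_g(b)>Rn$$

has probability at most $1/n$. The first two bounds are immediate. The last two follow from Markov's inequality under $q^0$. If none of the four occurs, then $\Delta_f\ge-\rho$ and $\Delta_g\le\rho$.

For a bad pair with these properties, the interval $[\Delta_g,\Delta_f-\gamma]$ contains some $t\in\mathcal G$. At that query $f$ answers $1$ and $g$ answers $0$, so $\phi$ contradicts one of them. On the region considered, the law of $(b,c)$ is at most $R^2$ times $q^0\times q^0$. Hence

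$$\Pr[(b,c)\text{ is bad}]\le u_f(x_i)+u_g(x_i)+\frac4n+R^2|\mathcal G|\big(\delta_i(f,\phi)+\delta_i(g,\phi)\big).\tag{19}$$

**Prediction.** We use sequential mixtures, as in [15]. Let $Q_i$ be the law of $y_i$ given $(\phi,y_{<i})$, and let $q_i$ be its law given $y_{<i}$ alone. Then $q$ is a leave-one-out rule.

For each $i$, let $g$ be a conditionally independent copy of $f$ given $(\phi,y_{<i})$. The conditional mean of $p_g(\cdot|x_i)$ is $Q_i$, and $(g,\phi)$ has the same law as $(f,\phi)$. Jensen's inequality, (18) and (19) give

$$\sum_i\mathbf E\,h\left(\frac{e^{\gamma'}Q_i(y_i)}{p_f(y_i|x_i)}\right)\le2\,\mathbf E\sum_iu_f(x_i)+\frac{6k}n.\tag{20}$$

For $\kappa>1$, the tangent at $\kappa$ shows that $v\ln v-v+1\ge(v-\kappa)_+\ln\kappa$ for all $v\ge0$. With $\kappa=e^{s/2}$, we obtain

$$\sum_i\mathbf E\,h\left(\frac{\kappa q_i(y_i)}{Q_i(y_i)}\right)=\sum_i\mathbf E\sum_c\big(Q_i(c)-\kappa q_i(c)\big)_+\le\frac2s\sum_i\mathbf E\,\mathrm{KL}(Q_i\|q_i)=\frac2sI(\phi;y).\tag{21}$$

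Finally, $h(vv')\le h(v)+h(v')$ for $v,v'\ge0$. Adding (20) and (21) and using (17) proves (16). $\square$

## E Proofs of the Lower Bounds

*Proof of Theorem 2.2.* (a) Take $d$ inputs, each of probability $1/n$ and each with $K$ candidates. All their feature vectors are orthonormal, so $M^2=2$. Put the remaining mass on an input with one candidate. At each of the $d$ inputs choose a hidden candidate independently and uniformly. Give it weight $\ln K$, and give all others weight zero.

A nontrivial threshold on a score difference tests whether the hidden candidate at one input equals a given candidate. Two such tests at the same input cannot be shattered, so the pseudo-dimension is at most $d$.

With probability $(d/n)(1-1/n)^n\ge d/(4n)$, the test input is one of the $d$ inputs and is absent from $S$. At most $2N\le K/2$ candidates have $\hat q_S\ge1/(2N)$, so the hidden one is outside this set with probability at least $1/2$. Its true probability exceeds $1/2$. The average coverage error is therefore at least $d/(16n)$.

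(b) Use the same class with one input, and let $Y$ be uniform on its $K$ candidates. For every $S$, at least half of the models have a hidden candidate with $\hat q_S<1/(2N)$. Against each of them the error is at least $1/K$. The average is at least $1/(2K)\ge1/(10N)$. $\square$

*Proof of Theorem 3.2(a).* Choose $0<\beta<\alpha<\gamma/2$ with $e^{\alpha+\beta}>N$. There are infinitely many inputs, and the candidates form a $K\times K$ array. Let

$$\mathcal F_j=\big\{f:\ 0\le f(x,c)-\beta\,\mathbf 1[c\text{ is in row }j]\le\alpha\ \text{ for all }x,c\big\},\qquad\mathcal F=\bigcup_{j=1}^K\mathcal F_j.$$

Within $\mathcal F_j$, each score difference varies by at most $2\alpha<\gamma$. Distinct patterns in (3) thus need distinct $j$, and $d_\gamma(\mathcal F)\le\log_2K$.

Choose $j$ uniformly. Independently at each input, choose the scores in one of two ways.

1. With probability $\theta$, use $\beta$ on row $j$ and zero elsewhere, and add $\alpha$ at a uniformly chosen *peak* in row $j$.
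2. Otherwise, use $\beta$ on row $j$ and $\alpha$ elsewhere.

Row $j$ has probability above $1/K$ in the first case and below $1/K$ in the second. Fix $\theta\in(0,1)$ so that the average is exactly $1/K$. Given $j$, labels at distinct inputs are then independent and uniform on the array. A peak has probability

$$\pi=\frac{e^{\alpha+\beta}}{K^2+K(e^\beta-1)+e^{\alpha+\beta}-e^\beta},$$

which exceeds $N/K^2$ for a sufficiently large fixed $K$.

Let $X$ be uniform on a set so large that the $n+1$ inputs are distinct with probability at least $1/2$. On this event, the test input has a peak with probability $\theta$, and its position is uniform and independent of $S$. Some candidate has $\hat q_S\le1/K^2$. Hence the average error is at least $\theta\pi/(2K^2)$, which does not depend on $n$. $\square$

*Proof of Theorem 3.2(b).* Put $\alpha=\ln(8N)$ and $K_0=64N\alpha n/\ln n$, and choose a prime $K\in[K_0,2K_0]$. Inputs and candidates are elements of the field with $K$ elements, and $X$ is uniform. For each affine function $\xi$ over the field, let $f_\xi(x,c)=\alpha\mathbf 1[c=\xi(x)]$.

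A nontrivial threshold on a score difference tests whether the line $\xi$ passes through a given point. Two points determine at most one line, so the pseudo-dimension is at most two.

The label $\xi(x)$ has probability $\pi=8N/(8N+K-1)$. Since $K\ge8N$, at most $N/\pi\le K/4$ candidates at each input have $\hat q_S\ge\pi/N$. Let $E$ be the event that $\xi(x)$ is such a candidate for at least half of the inputs.

Draw $\xi$ uniformly. Its values are uniform and pairwise independent. If it were independent of $S$, Chebyshev's inequality would give $\Pr(E)\le4/K$. Comparison with uniform labels shows that $I(\xi;S)\le n\pi\alpha\le\frac18\ln n$. Also $K/4\ge32\sqrt n$. Thus (11), with $\kappa=K/4$, gives

$$\Pr(E)\le\frac{\frac18\ln n+\ln2}{\frac12\ln n+5\ln2}\le\frac14.$$

Outside $E$ the coverage error is at least $\pi/2$. Since $\pi\ge2N/K_0=\ln n/(32n\alpha)$, the average error is at least $3\ln n/(256n\alpha)$. $\square$
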